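# ON THE PARAMETRIC SOLUTION OF THE ORDINARY AND PERIODIC CATERER PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Introduction

Gaddum, Hoffman and Sokolowsky [2] gave an algorithm for a generalization of the caterer problem of Jacobs [1]. It solves the problem for all values of a cost parameter λ, and they proved that it stops after finitely many steps. We show that, with m inequalities and n variables, m+n steps suffice, and that the whole solution can be found in O((m+n) log(m+n)) operations. This order of work is best possible. We obtain these bounds for a larger class of programs, in which the days are arranged in a circle.

The problem is as follows. We are given real numbers $t_1,\dots,t_m$ and non-negative numbers $r_1,\dots,r_n$. The unknowns are a real number X and a vector z with

$$0\le z_j\le r_j\qquad(j=1,\dots,n).\tag{1}$$

Subscripts of z and r are read modulo n. Each *row* $A_i$ is given by integers $a_i\le b_i<a_i+n$, with

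$$(A_i,z)=z_{a_i}+z_{a_i+1}+\dots+z_{b_i}.\tag{2}$$

Except where the contrary is stated, we assume

$$a_1\le\dots\le a_m\le a_1+n,\qquad b_1\le\dots\le b_m\le b_1+n.\tag{3}$$

Subject to (1) and

$$(A_i,z)\ge t_i-X\qquad(i=1,\dots,m),\tag{4}$$

we wish, for every λ ≥ 0, to minimize

$$\lambda X+z_1+\dots+z_n.\tag{5}$$

Call this the *periodic* problem, and call it *ordinary* if $1\le a_i\le b_i\le n$ for all i. After its rows are sorted, the problem of [2] is exactly the ordinary problem.

Put $N=m+n$, $e_0=\max_i\{t_i-(A_i,r)\}$ and $e^*=\max_i t_i$. The constraints are consistent precisely when $X\ge e_0$, and z = 0 is feasible when $X\ge e^*$. For fixed $X\ge e_0$, let S(X) be the minimum of $\sum z_j$, and let $S_c(X)$ be the minimum of $\sum c_jz_j$. These are convex polygonal functions, and (5) is minimized at a vertex of S, possibly the end point $e_0$. An *operation* will mean an arithmetic operation or a comparison.

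**Theorem 1.** *For every periodic problem satisfying (3) there is a continuous polygonal curve z(X), $X\ge e_0$, which attains S(X) and has the following properties.*

*(a) It has at most N linear pieces on $[e_0,e^*]$. On each piece, all its non-constant coordinates decrease at the same rate.*

*(b) A deterministic algorithm finds all vertices and slopes of S in O(N log N) operations and O(N) storage. Afterwards, an optimal X for any given λ is found in O(log N) operations, and z(X) for any given X in O(N).*

*(c) If the data are integers, then X and z(X) are integral at the ends of each piece.*

*(d) If the problem is ordinary, z(X) is the vector constructed in [2]. In that case it also attains $S_c(X)$ whenever $c_1\ge\dots\ge c_n\ge0$, and (b) holds for $S_c$.*

The second theorem shows how far this can be carried.

**Theorem 2.** *The following hold already for ordinary problems.*

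*(a) With (3) and m = n, finding the vertices of S takes Ω(n log n) operations in the algebraic computation tree model.*

*(b) Suppose that rows with a single 1 are exempted from (3). For every K ≥ 1 there is a problem with n = 7K and m = 10K in which $S_c$ has at least $K^2$ vertices whenever $c_1>\dots>c_n>0$.*

*(c) Suppose that, without (3), S could be found in time $O(N^{2-\varepsilon})$ for integer data of polynomial magnitude, where 0 < ε < 1. Then for each fixed k, a directed cycle of length k in a graph with L arcs could be detected in time $O(L^{2-\varepsilon}\log L)$.*

*(d) With (3) but arbitrary positive costs, $S_c$ can have $2^{\Omega(\sqrt N)}$ vertices.*

The conclusion of (c) would refute the k-cycle hypothesis, an unproved conjecture stated in [14].

The best published bounds that we know for the whole parametric solution are quadratic. Szwarc and Posner [4] solve the classical caterer problem parametrically in $O(n^2)$ operations. The parametric shortest path method of Karp and Orlin [6], as improved in [7], gives $O(mn+n^2\log n)$ for the ordinary problem. Nearly linear bounds are known for related problems with one prescribed value of the parameter, namely separated sparsity [10] and paths with a given number of links in Monge graphs [11].

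Several of our tools are borrowed. The use of partial sums for circular constraints comes from [5], the parametric exchange of arcs from [6], and the flow interpretation of the caterer problem goes back to [3]. The closest work in method is that of Borradaile and Klein [8] and Erickson [9] on planar maximum flows. From it we take the idea of keeping the complement of the basis in a dynamic tree. The networks of the ordinary problem are in fact planar, so their approach offers another route to that case.

The periodic networks need not be planar, and [9] shows that a similar parametric problem on the torus can require quadratically many exchanges. The main point here is that (3) nevertheless forces a linear number, however ties are broken.

An example shows how the periodic problem differs. Take n = m = 5, $r_j=1$ and $z_j+z_{j+1}\ge1-X$. For $0\le X<1$ the only optimum is $z_j=(1-X)/2$, although $z_1=0$ is feasible. Thus neither the greedy rule nor the unit rates of [2] survive. The graph of paragraph 2, reduced modulo 5, is here the complete graph on five vertices.

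## 2. Bases, and a test of optimality for a given X

If $e_0=e^*$ we take z(X) = 0. So assume $e_0<e^*$, which implies $R=r_1+\dots+r_n>0$.

Extend the rows to all integers i by $a_{i+m}=a_i+n$, $b_{i+m}=b_i+n$ and $t_{i+m}=t_i$. By (3), the sequences $a_i$ and $b_i$ are non-decreasing. Define $P_v$ for all integers v by $P_0=0$ and $P_v-P_{v-1}=z_v$. Then $P_{v+n}=P_v+Z$, where $Z=z_1+\dots+z_n$.

Let G be the directed graph on the integers with the following arcs, each carrying two numbers w and η:

- a *forward arc* $j-1\to j$ for each j, with w = 0 and η = 0;
- a *backward arc* $j\to j-1$ for each j, with $w=-r_j$ and η = 0;
- a *row arc* $a_i-1\to b_i$ for each i, with $w=t_i$ and η = 1.

The *slack* of an arc $u\to v$ is

$$P_v-P_u-w+\eta X.\tag{6}$$

Conditions (1) and (4) say that all slacks are non-negative. Modulo n, the graph has n vertices and 2n+m arcs.

A directed cycle modulo n has *type* (p,q) if it lifts to a walk in G from some v to v+pn which contains q row arcs. The sum of its slacks is

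$$pZ+qX-W,\tag{7}$$

where W is the sum of its numbers w.

A *selection* is a choice of one entering arc at every vertex of G, invariant under translation by n. Modulo n, the selected arcs contain one or more cycles, and these are vertex-disjoint. Starting at v and following the selected arcs against their direction gives the *ray* of v, which eventually runs around one of these cycles.

A selection is *regular* if all its cycles have p > 0. In that case every ray tends to −∞, and so repeats no vertex of G. A *basis* is a regular selection with exactly one cycle.

**Lemma 1.** *Given a basis and a number X, exactly one z makes all selected slacks zero. This z is an affine function of X and can be computed in O(N) operations. If it is feasible, it attains S(X).*

*Proof:* Since p > 0, setting (7) equal to zero determines Z. Fix P arbitrarily at a vertex $v_0$ of the cycle. Modulo n, the selected arcs other than the one entering $v_0$ form a spanning tree. Their equations, together with $P_{v+n}=P_v+Z$, determine every $P_v$. The remaining equation holds by the choice of Z. Adding a constant restores $P_0=0$.

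For any feasible vector at the same X, the sum (7) is non-negative. Its total is therefore at least the Z just found. ∎

We call the basis *feasible at X* if this vector is feasible.

## 3. In a basis, every $z_j$ is a non-increasing function of X

Consider a regular selection. If it has no row arc, every ray moves by unit steps to −∞ without repetition, so all selected arcs are forward. This is the *forward basis*. Its cycle has type (1,0) and its vector is z = 0.

In any other regular selection, every ray contains a row arc. Otherwise the ray of v would visit all integers below v, including the head of a selected row arc. Let β(v) be the head, and φ(v) the tail, of the first row arc on the ray of v. We claim that

$$v\le v'\ \text{ implies }\ \varphi(v)\le\varphi(v'),\qquad\text{and}\qquad\varphi(v+n)=\varphi(v)+n.\tag{8}$$

The second assertion is clear. For the first, note that the ray goes from v to β(v) by unit steps in one direction. Hence β is constant on the interval between v and β(v). If v < v′ and β(v) > β(v′), the intervals belonging to v and v′ would meet, which is impossible. So β(v) ≤ β(v′).

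If equality holds, then φ(v) = φ(v′). If not, the two rows i and i′ concerned have $b_i<b_{i'}$. Then i < i′, so $a_i\le a_{i'}$, and (8) follows.

For a basis, put $\kappa_v=-dP_v/dX$. If its cycle has type (p,q), then (7) gives $dZ/dX=-q/p$, so $\kappa_{v+n}=\kappa_v+q/p$. By (6), a selected arc $u\to v$ has $\kappa_v=\kappa_u+\eta$. For a basis other than the forward one, it follows that

$$\kappa_v=\kappa_{\varphi(v)}+1.\tag{9}$$

**Lemma 2.** *(a) All cycles of a regular selection have the same ratio q/p. (b) In a basis, $\kappa_v$ is non-decreasing in v; that is, $dz_j/dX\le0$ for every j.*

Both parts are trivial for the forward basis, which we now exclude.

*Proof of (a):* This is Poincaré's argument for the rotation number. The iterate $\varphi^s(v)$ is the tail of the s-th row arc on the ray of v. If this ray leads to a cycle of type (p,q), then q ≥ 1, and $\varphi^{s+q}(v)=\varphi^s(v)-pn$ for large s. Thus $\varphi^s(v)/s\to-pn/q$.

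Any two cycles are reached from vertices v, v′ with $v\le v'\le v+n$. By (8), $\varphi^s(v)\le\varphi^s(v')\le\varphi^s(v)+n$, so the two limits agree.

*Proof of (b):* The function $E(v)=\kappa_v-qv/(pn)$ has period n. If v ≤ v′, then (8) and (9) give, for every s,

$$\kappa_{v'}-\kappa_v=\kappa_{\varphi^s(v')}-\kappa_{\varphi^s(v)}\ge E(\varphi^s(v'))-E(\varphi^s(v)).$$

Sum this over q consecutive large values of s. There is only one cycle, so modulo n both $\varphi^s(v)$ and $\varphi^s(v')$ run once through the tails of its q row arcs. The right sides therefore sum to zero, and $\kappa_{v'}\ge\kappa_v$. ∎

## 4. Changing the basis

Relative to a basis, the *rate* of an arc $u\to v$ is the derivative of its slack with respect to X:

$$\rho=\kappa_u-\kappa_v+\eta.$$

Selected arcs have rate zero. We shall let X decrease, so only arcs of positive rate can destroy feasibility.

Rank the arcs entering each vertex as follows. The forward arc comes first, then the row arcs in order of increasing i, and the backward arc comes last. This ranking is invariant under translation by n.

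**Lemma 3.** *An arc of positive rate entering v ranks after the selected arc entering v.*

*Proof:* The forward arc has rate $\kappa_{v-1}-\kappa_v\le0$ by Lemma 2(b). The backward arc ranks after all others. It remains to consider a row arc $u\to v$, belonging to row i, which ranks before the selected arc. We show that its rate is not positive.

The selected arc is either a later row arc or the backward arc. In the latter case $\beta(v)>v=b_i$. In both cases, then, the first row arc on the ray of v belongs to a row i′ > i. Hence $\varphi(v)\ge u$. By (9) and Lemma 2(b), $\kappa_v\ge\kappa_u+1$, so ρ ≤ 0. ∎

To *exchange* an arc is to select it, with its translates, in place of the selected arcs having the same heads.

**Lemma 4.** *Suppose that a basis is feasible at some $X>e_0$, and that an arc of positive rate has slack zero there. Exchanging this arc gives a basis with the same vector z at X.*

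*Proof:* Let the old cycle have type (p,q). Any cycle of the new selection which avoids the new arc must be the old cycle. So if the new arc lies on no cycle, the new selection is a basis.

Suppose it lies on a cycle C′ of type (p′,q′). The other arcs of C′ have rate zero in the old basis. Differentiating (7) for C′ therefore gives

$$q'-p'q/p=\rho>0.\tag{10}$$

All slacks on C′ vanish at the present point (z,X), and all are non-negative at the feasible point $(r,e_0)$. Subtracting the two values of (7), we get

$$p'(R-Z)\ge q'(X-e_0).$$

Since $X>e_0$, the vector (1−ε)r is feasible at X for small ε > 0. So Z = S(X) < R, by Lemma 1. It follows that p′ ≥ 0. Moreover p′ = 0 would force q′ = 0, contrary to (10).

Thus p′ > 0, and the new selection is regular. By (10), q′/p′ > q/p. Lemma 2(a) now shows that the old cycle has not survived, so C′ is the only cycle.

In either case, the present z makes all slacks of the new basis zero. By Lemma 1 it is the vector of that basis at X. ∎

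## 5. The algorithm

Begin with the forward basis, which is feasible at $X=e^*$. Repeat the following step.

> Decrease X, keeping the basis, until some arc of positive rate has slack zero. The decrease may be zero. If now $X=e_0$, stop. Otherwise exchange any one such arc, and record it together with X.

The basis remains feasible during the decrease. As there are no feasible points with $X<e_0$, the decrease ends at some $X\ge e_0$. By Lemma 4, the next step again starts from a feasible basis. By Lemma 1, we trace a continuous polygonal curve of optimal vectors. We extend it by z(X) = 0 for $X\ge e^*$.

By Lemma 3, each exchange moves the selected arc at one vertex modulo n to a later rank. There are 2n+m arcs and n vertices modulo n, so there are at most (2n+m) − n = N exchanges.

The first decrease is zero, because a row with $t_i=e^*$ has slack zero and rate 1. Every other decrease follows an exchange. Hence the curve has at most N pieces on $[e_0,e^*]$. Its coordinates are non-increasing by Lemma 2(b).

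To recover z(X), replay the record to find the basis in use at X, and apply Lemma 1. This takes O(N) operations. Once the vertices and slopes of S are listed, an optimal X for a given λ is found by bisection among the slopes.

It remains to perform each step quickly. One exchange can alter the rates of very many arcs, so we must avoid computing them separately.

## 6. Going from one basis to the next

Put $x_i=(A_i,z)+X$, and define

$$\alpha_j=\max\{i: b_i<j\},\qquad \omega_j=\max\{i: a_i\le j\}.$$

Since $x_i=P_{b_i}-P_{a_i-1}+X$, we have

$$x_{i+1}-x_i=\sum_{\alpha_j=i}z_j-\sum_{\omega_j=i}z_j.\tag{11}$$

Form a network H whose vertices are the residues modulo m. For i = 1,…,m it has an edge from i−1 to i, carrying $x_i$. For j = 1,…,n it has an edge from $\omega_j$ to $\alpha_j$, carrying $z_j$. Loops and parallel edges are allowed.

Equation (11) says that (x,z) is a circulation in H. Conversely, for any circulation, (11) shows that $x_i-(A_i,z)$ is independent of i. Thus circulations correspond linearly and one-to-one to pairs (z,X), where

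$$X=x_m-(A_m,z).\tag{12}$$

The constraints become the bounds $x_i\ge t_i$ and $0\le z_j\le r_j$. Each arc of G modulo n corresponds to one of these bounds.

A basis holds n edges of H at a bound. These edges are distinct, for a ray would repeat a vertex if the forward and backward arcs between j−1 and j were both selected. Call the other m edges *free*.

**Lemma 5.** *The free edges consist of a spanning tree of H and one extra edge. Let Γ be their unique cycle. For one of the two orientations of Γ, the unit circulation χ around it gives (12) a positive integer value μ, and*

$$\frac{d(x,z)}{dX}=\frac{\chi}{\mu}.$$

*Proof:* A circulation supported on the free edges is a solution (z,X) of the homogeneous equations of the basis. By Lemma 1, these solutions are exactly the multiples of (dz/dX, 1).

On the other hand, in a graph with m vertices and m edges, the dimension of the space of circulations equals the number of components. So the free edges form a connected spanning graph with one cycle. The circulation χ is a non-zero multiple of the derivative, and (12), whose coefficients are integers, identifies the multiple. ∎

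A step now has a simple description. Send flow around Γ in the direction opposite to χ until some edge reaches a bound. If the amount is θ, then X decreases by μθ. The bound reached identifies the arc to be exchanged. Its edge ceases to be free, and the edge of the displaced arc becomes free.

We use the dynamic trees of Sleator and Tarjan [12], in the form with two residual capacities per edge used in [13]. They maintain a forest of size O(N) whose oriented edges carry a flow, bounds, and a fixed number of constant weights. They use O(N) storage, and each of the following takes O(log N) amortized operations:

- inserting an edge between two trees, or deleting an edge;
- finding an edge of least residual capacity on the path from one given vertex to another;
- sending a given amount of flow along that path;
- summing one of the weights along that path, with signs according to orientation.

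The last operation needs only one additional sum per weight at each node of the structure, negated when a path is reversed.

Keep the spanning tree of Lemma 5 in this structure, and keep the extra edge separately. Initially the free edges are the m edges carrying the $x_i$, each with flow $e^*$.

The cycle Γ consists of the extra edge and the tree path between its ends. A signed sum of the coefficients of (12) around Γ gives its orientation and μ. A signed sum of the coefficients of Z, divided by μ, gives the slope of S. One search gives θ and the blocking edge, and one path update changes the flow.

If the blocking edge is in the tree, delete it and insert the extra edge. Since the blocking edge lies on Γ, the result is again a spanning tree. If the blocking edge is the extra edge, leave the tree alone. In both cases, the edge of the displaced arc becomes the new extra edge, with its flow at the bound where it was held.

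Each step thus takes O(log N) amortized operations, which proves Theorem 1(b). Lemma 5 and Lemma 2(b) show that every non-constant $z_j$ has slope −1/μ, which completes (a). If the data are integers, then by induction so are all the flows, each θ, and each X at the end of a step. This proves (c).

To prove (d), suppose the problem is ordinary. Then no arc of G jumps over 0, so for $1\le k\le n$ the ray of k passes through 0. The slacks on the resulting path from 0 to k sum to $P_k$ plus a quantity independent of z. This sum is zero for z(X) and non-negative for every feasible z.

Hence z(X) minimizes all the partial sums $P_1,\dots,P_n$ at once. This property determines it, and Lemma 1 of [2] states that the vector constructed there has the same property. With $c_{n+1}=0$ we have

$$\sum_j c_jz_j=\sum_{k=1}^n(c_k-c_{k+1})P_k,\tag{13}$$

so z(X) attains $S_c(X)$ when $c_1\ge\dots\ge c_n\ge0$. The slope of $S_c$ is one more signed sum around Γ, divided by μ. Theorem 1 is proved. ∎

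Non-negative, non-decreasing costs in the ordinary problem are handled by reversing the order of the variables. Also, as observed at the end of [2], every step of the procedure given there leads from one vertex of z(X) to the next. We therefore have the following.

**Corollary.** *The procedure of [2] stops after at most m+n steps.*

## 7. The limits of the result

We now prove Theorem 2. All problems in this paragraph are ordinary.

*Proof of (a):* Let the $A_i$ be the n unit vectors, and let every $r_j$ equal $1+\max t_i-\min t_i$. Then $S(X)=\sum_j\max(0,t_j-X)$, and its vertices beyond $e_0$ are the distinct values among the $t_j$. Finding them decides whether n given real numbers are distinct. By Ben-Or's theorem [15], this takes Ω(n log n) operations in an algebraic computation tree. ∎

For (b) and (c) we need a lemma. Let D be a directed graph on 0,…,n in which every arc $u\to v$ has u < v and every vertex is reachable from 0. Give each arc a weight γ and the length γ+X. Let $d_v(X)$ be the distance from 0 to v. On a bounded interval J, choose $M\ge|d_v(X)-d_{v-1}(X)|$ for all v and all X in J.

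Form a problem with $r_j=2M$ and with one row for each arc $u\to v$, namely

$$z_{u+1}+\dots+z_v\ge M(v-u)-\gamma-X.$$

This problem need not satisfy (3).

**Lemma 6.** *For X in J, one feasible vector minimizes all the partial sums, and the minimum of $P_v$ is $Mv-d_v(X)$.*

*Proof:* Adding the inequalities along a shortest path gives $P_v\ge Mv-d_v(X)$. The vector $z_j=M-d_j(X)+d_{j-1}(X)$ attains all these bounds. It satisfies (1) by the choice of M, and it satisfies (4) because $d_v\le d_u+\gamma+X$ for each arc. ∎

*Proof of (b):* Put $f_0=g_0=0$. After this vertex, list the vertices $f'_k,f_k,g'_k,g_k$ for k = 1,…,K, and then $f_k,h_k,g_k$ for k = K+1,…,2K. The arcs are as follows.

- For k ≤ K there are arcs $f_{k-1}\to f_k$ and $g_{k-1}\to g_k$. Their weights are respectively the odd and the even member of {k−1, k}. There are also paths $f_{k-1}\to f'_k\to f_k$ and $g_{k-1}\to g'_k\to g_k$, with zero weights.
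- For k > K there are arcs $f_{k-1}\to f_k$, $f_{k-1}\to h_k$ and $g_{k-1}\to g_k$ of weight zero, and an arc $g_{k-1}\to h_k$ of weight $\delta_k=(k-K)/(K+1)$.

Thus n = 7K and m = 10K. The arcs $f'_k\to f_k$ and $g'_k\to g_k$ give rows with a single 1. The other arcs, sorted by tail and then by head, have non-decreasing heads, so their rows satisfy (3).

Take J = [0,K]. The difference

$$\Delta(X)=d_{f_K}(X)-d_{g_K}(X)=\sum_{k=1}^K(-1)^{k-1}\bigl(\min(X,k)-\min(X,k-1)\bigr)$$

runs linearly from 0 to 1, or from 1 to 0, between consecutive integers of J. For k > K,

$$d_{h_k}(X)=(k-K)X+\min\{d_{f_K}(X),\ d_{g_K}(X)+\delta_k\}.$$

This function has a vertex at each of the K points of J where $\Delta(X)=\delta_k$. As k varies, we obtain $K^2$ distinct points. By Lemma 6 and (13), $S_c$ is a combination, with positive coefficients, of the convex functions $Mv-d_v(X)$. It therefore has all these vertices. ∎

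*Proof of (c):* We use X to test the vertices one at a time, much as graph updates are used in the lower bound of [14]. Let the given graph have vertices 1,…,ν, none of them isolated.

Let D have vertices (y,l) for $1\le y\le\nu$ and $0\le l\le k$. For every arc $y\to y'$ of the given graph and every l ≥ 1, put in an arc $(y,l-1)\to(y',l)$. Add paths $\sigma_0\to\dots\to\sigma_\nu$ and $\tau_\nu\to\dots\to\tau_0$. All these arcs have weight zero. Finally, add arcs $\sigma_y\to(y,0)$ and $(y,k)\to\tau_y$ of weight $y^2$.

Delete the vertices not reachable from $\sigma_0$. If $\tau_0$ is among them, the given graph has no walk of length k. Otherwise number the vertices in topological order, with $\sigma_0$ first and $\tau_0$ last.

A path from $\sigma_0$ to $\tau_0$ through (y,0) and (y′,k) has y+y′+k+2 arcs. At X = −2h its length is

$$(y-h)^2+(y'-h)^2-2h(h+k+2).$$

So the vertex h lies on a closed walk of length k exactly when $d_n(-2h)=-2h(h+k+2)$. Apply Lemma 6 with J = [−2ν, 0]. The resulting problem has N = O(L) and integer data of polynomial magnitude. Its function $S(X)=Mn-d_n(X)$ decides the question for every h.

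To pass from closed walks to cycles, color the vertices with residues modulo k and keep only the arcs which increase the color by one. Every closed walk of length k is then a cycle. For fixed k, the color-coding method [16] constructs O(log L) colorings such that each cycle of length k survives at least one of them. ∎

*Proof of (d):* We adapt Zadeh's example for minimum cost flows [17], in the recursive form used in [18]. Start with an arc $\sigma_0\to\tau_0$ of capacity 1. For i = 1,…,K add four arcs of *generation* i, each of capacity $2^{i-1}$:

$$\sigma_i\to\sigma_{i-1},\qquad \sigma_i\to\tau_{i-1},\qquad \sigma_{i-1}\to\tau_i,\qquad \tau_{i-1}\to\tau_i.$$

In a flow from $\sigma_K$ to $\tau_K$, let $y_0$ be the amount on the initial arc, and let $y_i$ be the total on the first two arcs of generation i. By conservation, the four arcs of generation i carry

$$\xi,\qquad y_i-\xi,\qquad \xi-y_{i-1},\qquad y_i-\xi+y_{i-1}$$

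for some ξ. Their bounds imply $y_{i-1}\le\min(y_i,2^i-y_i)$. Conversely, any non-negative $y_0,\dots,y_K$ satisfying these inequalities arise from a flow, on taking $\xi=(y_i+y_{i-1})/2$.

Let $V_i(y)$ be the maximum of $\sum_{l\le i}2^ly_l$ subject to $y_i=y$, where $0\le y\le2^i$. Then $V_0(y)=y$. If $V_{i-1}$ is increasing, we have

$$V_i(y)=2^iy+V_{i-1}\bigl(\min(y,2^i-y)\bigr).$$

By induction, the slopes of $V_i$ on successive unit intervals are $2^{i+1}-1,\dots,3,1$.

Place $\sigma_i$ at the point (0,−i) and $\tau_i$ at (0,i+1). Subdivide $\sigma_i\to\tau_{i-1}$ by a vertex of abscissa −i at each intermediate integer height. Subdivide $\sigma_{i-1}\to\tau_i$ in the same way, with abscissa i. There are now $O(K^2)$ arcs, each rising one unit, and no two cross.

Number the vertices 0,…,m by height, and from left to right at equal heights. Since no arcs cross, they can be numbered 1,…,n so that both tails and heads are non-decreasing. Let $z_j$ be the amount on arc j, and let $r_j$ be its capacity. Let $A_i$ indicate the arcs with tail less than i and head at least i. These arcs form a non-empty interval whose ends are non-decreasing in i, so (2) and (3) hold. A vector z satisfying (1) is a flow of value y exactly when $(A_i,z)=y$ for all i.

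Take $t_i=2^K$, write $y=2^K-X$, and define c by

$$\sum_jc_jz_j=M\sum_i(A_i,z)-\sum_{l=0}^K2^ly_l,$$

where $y_l$ is measured on the first segments of its arcs. For large M all the $c_j$ are positive.

Consider the integers X in $[0,2^K]$. The corresponding feasible polytopes have finitely many vertices in all. So for large M every optimal vertex has $\sum_i(A_i,z)=my$, and is a flow. At these X, therefore,

$$S_c(X)=Mmy-V_K(y).$$

No three of these $2^K+1$ points of the graph of $S_c$ are collinear. Hence $S_c$ has more than $2^{K-1}$ pieces, while $N=O(K^2)$. ∎
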